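# A power method for the structured singular value whose stable equilibria are nearly optimal

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Each equilibrium point of the power algorithm of Packard, Fan and Doyle gives a lower bound $\beta$ for the structured singular value $\mu$. We consider structures made of $f$ full complex blocks, with no repeated scalars. Changing one denominator in the algorithm preserves its cost and its equilibrium points, but forces every *stable* equilibrium to satisfy $\beta\le\mu\le(3+2\sqrt2)\beta$, for any number and size of blocks. The original algorithm has no such bound, even for $3\times3$ matrices. When the new iteration is run on more than $\sqrt f$ vectors, then for almost every matrix stable equilibria exist, attract locally, and give exactly the scaled upper bound for $\mu$. Global convergence is not claimed: with one vector, some matrices have no stable equilibrium.

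## 2 Introduction

Computing $\mu$ [Doy] is NP-hard [TokO], so one brackets it between a convex upper bound $\nu$ and a lower bound found by local search. The standard search is the power algorithm of [PacFD], which builds on [FanT] and [DanKL]. It is adapted to new settings in [MusBSH] and [GueLR], and a gradient flow alternative appears in [GugRK]. To our knowledge, none of these methods is known to stop within a factor of $\mu$ independent of the number of blocks.

Section 7 of [PacFD] asks for an iteration with the same equilibrium points, in which only those with $\beta$ large relative to $\mu$ are stable. We give one for full blocks. It carries $k$ vectors and a scaling $D$, and has a step size $0<\eta\le1$. At every stable equilibrium,

$$\beta\le\nu(M)\le\bar\sigma(D^{1/2}MD^{-1/2})\le\frac{1+\sqrt{\eta/2k}}{1-\sqrt{\eta/2k}}\;\beta \tag{2.1}$$

(Theorem 6.1). For $k=1$ we also have $\beta\le\mu$. A single stable equilibrium then supplies both a destabilizing perturbation and a scaling which proves it nearly smallest.

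The best equilibria stay stable: this holds whenever the two bounds meet (Theorem 7.1), and in some cases with $\mu<\nu$ (section 8.3). For $k>\sqrt f$ and almost every $M$, equilibria where the bounds meet exist and are the only stable ones (Theorem 7.2).

Using several vectors is the idea of Burer and Monteiro [BurM]. For semidefinite programs, generic absence of spurious local maxima is proved in [BouVB], and local maxima are bounded through random test directions in [MeiMMO]. We borrow both devices. Those results concern the value of a relaxation. Here the constraint comes from the dynamics of the iteration, and it already applies at $k=1$, where $\beta$ bounds $\mu$ itself.

## 3 Definitions

Fix block sizes $m_1+\dots+m_f=n$; blocks of size one are allowed. Let

$$\mathbf\Delta=\{\operatorname{diag}[\Delta_1,\dots,\Delta_f]:\Delta_j\in\mathbb C^{m_j\times m_j}\},\qquad 
\mathcal H=\{\operatorname{diag}[h_1I_{m_1},\dots,h_fI_{m_f}]:h_j\in\mathbb R\},$$

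and let $\mathcal D$ be the set of positive definite elements of $\mathcal H$. For $M\in\mathbb C^{n\times n}$, put $M_D=D^{1/2}MD^{-1/2}$ and

$$\mu(M)=\max_{\Delta\in\mathbf\Delta,\ \bar\sigma(\Delta)\le1}\rho(\Delta M),\qquad \nu(M)=\inf_{D\in\mathcal D}\bar\sigma(M_D).$$

We regard $\mathbb C^{n\times k}$ as a **real** inner product space, with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$ and norm $\|\cdot\|$. The block rows of $X$ are $X_j\in\mathbb C^{m_j\times k}$. Call $X$ *nondegenerate* if every $X_j$ is nonzero.

**Lemma 3.1** Suppose $b\ne0$ and $\|(Mb)_j\|\ge\gamma\|b_j\|$ for all $j$. Then $\gamma\le\nu(M)$. For $k=1$, the largest $\gamma$ for which such a $b$ exists is $\mu(M)$.

**Proof:** Let $\gamma>0$. For every $D\in\mathcal D$ we have $\langle Mb,DMb\rangle\ge\gamma^2\langle b,Db\rangle$, which gives the first claim. For $k=1$, the inequalities say exactly that $\Delta Mb=\gamma b$ for some $\Delta\in\mathbf\Delta$ with $\bar\sigma(\Delta)\le1$. ♯

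We also use the optimality condition of [Doy], written as $0\in\operatorname{co}\nabla$ in section 6 of [PacFD].

**Theorem 3.2** Suppose $D$ attains $\nu(M)>0$, and let $V$ be the top right singular subspace of $M_D$. Then there is a matrix $x\ne0$, with at most $\dim V$ columns, all in $V$, such that $\|(M_Dx)_j\|=\nu(M)\|x_j\|$ for every $j$.

## 4 Matrix Facts

### 4.1 A linear recursion

Let $N$ be a linear operator on a finite dimensional real inner product space, $P$ an orthogonal projection, and $0<\eta\le1$. Set $A=NN^*$ and $L=P(N^*-I)$. For $u\in\operatorname{ran}P$, note that $L^*u=(N-I)u$, and define

$$T(z,u)=(Az-L^*u_+,\ u_+),\qquad u_+=u+\eta Lz. \tag{4.1}$$

This map will turn out to describe the algorithm near an equilibrium. Its spectrum is governed by a quadratic polynomial with symmetric coefficients,

$$S(\lambda)=(\lambda-1)(\lambda I-A)+\eta\lambda L^*L. \tag{4.2}$$

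**Lemma 4.1** A number $\lambda\ne1$ is an eigenvalue of $T$ if and only if $S(\lambda)$ is singular. If $\langle z,S(\lambda_0)z\rangle<0$ for some $z$ and some real $\lambda_0>1$, then $T$ has a real eigenvalue greater than $\lambda_0$.

**Proof:** For $\lambda\ne1$, the second component of $T(z,u)=\lambda(z,u)$ says that $u=\eta Lz/(\lambda-1)$. The first then reads $S(\lambda)z=0$.

For real $\lambda$, the operator $S(\lambda)$ is symmetric, and it is positive definite when $\lambda$ is large. Its smallest eigenvalue is negative at $\lambda_0$, so it vanishes at some larger $\lambda$. ♯

**Lemma 4.2** Suppose $N$ has operator norm at most one.

1. Every eigenvalue of $T$ has $|\lambda|\le1$.
2. The fixed vectors of $T$ are given by $Az=z$, $Lz=0$, $L^*u=0$, and there is no nontrivial Jordan block at $1$.
3. If $T$ has an eigenvalue $\lambda\ne1$ of modulus one, then $0\ne(N-I)u\in\ker(I-A)$ for some $u\in\operatorname{ran}P$.

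**Proof:** Let $(z,u)$ be an eigenvector, in the complexified space, with $\lambda\ne1$. Then $z\ne0$, so take $\|z\|=1$. Put $\alpha=\|N^*z\|^2\le1$ and $\kappa=\eta\|Lz\|^2\le(1+\sqrt\alpha)^2$. By (4.2), $\lambda$ is a root of

$$\chi(\lambda)=\lambda^2-(1+\alpha-\kappa)\lambda+\alpha .$$

Nonreal roots have modulus $\sqrt\alpha$. Real roots lie in $[-1,1]$, because their product is $\alpha$, while $\chi(1)=\kappa\ge0$ and $\chi(-1)\ge(1-\sqrt\alpha)^2$. This proves 1.

It also shows that $|\lambda|=1$ forces $\alpha=1$, and hence $Az=z$. Then $\lambda L^*u=(1-\lambda)z$ is a nonzero element of $\ker(I-A)$. The real or the imaginary part of $u$ gives 3.

A fixed vector satisfies $Lz=0$ and $(I-A)z=-L^*u$. Pairing with $z$ gives $Az=z$, and then $L^*u=0$. The converse is clear. If this fixed vector equals $(T-I)(z',u')$, then

$$u=\eta Lz',\qquad z=(A-I)z'-L^*(u'+\eta Lz').$$

Pairing these with $u$ and $z$ respectively gives $u=0$ and $z=0$. ♯

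### 4.2 Two auxiliary lemmas

**Lemma 4.3** Let $x\in\mathbb C^{n\times k}$ be nondegenerate, and let $P_x$ be the orthogonal projection onto $\mathcal Hx$. If $v\in\mathbb C^n$ and $g$ is uniform on the unit sphere of $\mathbb C^k$, then

$$\mathbb E\,\|P_x(vg^*)\|^2\le\frac{\|v\|^2}{2k}.$$

**Proof:** For $c\in\mathbb C^k$ we have $\mathbb E(\operatorname{Re}g^*c)^2=\|c\|^2/2k$. Therefore

$$\mathbb E\,\|P_x(vg^*)\|^2=\sum_j\frac{\mathbb E(\operatorname{Re}g^*x_j^*v_j)^2}{\|x_j\|^2}=\sum_j\frac{\|x_j^*v_j\|^2}{2k\|x_j\|^2}\le\frac{\|v\|^2}{2k}.\qquad ♯$$

**Lemma 4.4** Let $\mathcal E$ be a manifold of fixed points of a smooth map. Suppose that at some point of $\mathcal E$ the Jacobian has the eigenvalue $1$ with algebraic multiplicity $\dim\mathcal E$, and all other eigenvalues lie inside the unit circle. Then every orbit starting near that point converges to a point of $\mathcal E$ at a linear rate.

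**Proof:** Choose coordinates $(e,t)$ with $\mathcal E=\{t=0\}$, in which the Jacobian at the point is $\operatorname{diag}[I,A_0]$. Choose a norm in which $A_0$ is a strict contraction. Nearby, $|t_+|\le\theta|t|$ with $\theta<1$, and $|e_+-e|\le C|t|$. The displacements are thus bounded by a geometric series with small sum. ♯

A fixed point satisfying the hypothesis of Lemma 4.4 will be called *attracting*.

## 5 The modified power algorithm

For full blocks, one sweep of the algorithm of [PacFD] makes the following assignments in order:

$$a\leftarrow\frac{Mb}{\|Mb\|},\qquad z_j\leftarrow\frac{\|w_j\|}{\|a_j\|}a_j,\qquad w\leftarrow\frac{M^*z}{\|M^*z\|},\qquad b_j\leftarrow\frac{\|a_j\|}{\|w_j\|}w_j. \tag{5.1}$$

We replace the second assignment by

$$z_j\leftarrow\frac{\|w_j\|}{\|b_j\|}\,a_j. \tag{5.2}$$

The old $w$ now enters only through the scaling $D=\operatorname{diag}[(\|w_j\|/\|b_j\|)I_{m_j}]$, so we take $(b,D)$ as the state. Allowing $b\in\mathbb C^{n\times k}$ and a step size $0<\eta\le1$ gives the general iteration:

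$$\begin{aligned}
&\beta=\left(\frac{\langle Mb,DMb\rangle}{\langle b,Db\rangle}\right)^{1/2},\qquad a=\frac{Mb}{\beta},\qquad w=\frac{M^*Da}{\beta},\\
&\tilde D=\operatorname{diag}\left[\frac{\|w_j\|}{\|a_j\|}I_{m_j}\right],\qquad D_+=(1-\eta)D+\eta\tilde D,\qquad b_+=D_+^{-1}w .
\end{aligned} \tag{5.3}$$

It is defined and real analytic wherever $a$ and $w$ are nondegenerate. It commutes with multiplication of $b$, or of $D$, by a positive number, so both may be normalized after each sweep. For $k=\eta=1$ it is (5.1) with the change (5.2), up to these normalizations.

**Lemma 5.1** A pair $(b,D)$ is an equilibrium point of (5.3), with or without normalization, if and only if $b$ is nondegenerate and, for some $\beta>0$,

$$M^*DMb=\beta^2Db,\qquad \|(Mb)_j\|=\beta\|b_j\|\quad\text{for all }j. \tag{5.4}$$

**Proof:** If (5.4) holds, then $w=Db$ and $\tilde D=D$, so the pair is fixed.

Conversely, let $b_+$ and $D_+$ be positive multiples of $b$ and $D$. Then $w$ is a multiple of $Db$, and $\langle w,b\rangle=\langle Da,a\rangle=\langle Db,b\rangle$ gives $w=Db$. Also $\tilde D=cD$ for some $c>0$, so $\|b_j\|=c\|a_j\|$ for all $j$. The same identity gives $c=1$. ♯

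For $k=1$, (5.4) is the system (7.5) of [PacFD], with $z=Da$ and $w=Db$. Hence **the two algorithms have the same equilibrium points**. By Lemma 3.1, an equilibrium has $\beta\le\nu(M)$, and $\beta\le\mu(M)$ if $k=1$.

**Definition 5.2** An equilibrium is *stable* if the Jacobian of (5.3) there has no eigenvalue of modulus greater than one. It is *tight* if $\beta=\bar\sigma(M_D)$.

Normalization only removes two eigenvalues equal to $1$. Every Lyapunov stable equilibrium is stable in this sense. A tight equilibrium has $\beta=\nu(M)$, and also $\beta=\mu(M)$ if $k=1$.

To study an equilibrium $(b_0,D_0)$, replace $M,b,D$ by $M_{D_0}/\beta$, $D_0^{1/2}b$, $D_0^{-1}D$. This conjugates the iteration, and puts the equilibrium in the *normal form*

$$(b,D)=(x,I),\qquad \beta=1,\qquad M^*Mx=x,\qquad\|(Mx)_j\|=\|x_j\|.$$

On each space $\mathbb C^{m_j\times k}$, choose a unitary operator taking $(Mx)_j$ to $x_j$. Their direct sum $Q$ commutes with $\mathcal H$. Define operators on $\mathbb C^{n\times k}$ by

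$$N=QM,\qquad P=P_x .$$

Then $Nx=N^*x=x$.

**Lemma 5.3** Write a perturbation of $(x,I)$ as $(\xi,H)$, and identify $H\in\mathcal H$ with $u=Hx$. The Jacobian $J$ of (5.3) is given by

$$z=N\xi+u,\qquad u_+=u+\eta Lz,\qquad \xi_+=N^*z-u_+ . \tag{5.5}$$

It has the same nonzero eigenvalues, with the same Jordan blocks, as the map $T$ of (4.1).

**Proof:** The first variation of $\beta^2$ is proportional to

$$2\langle M^*Mx-x,\xi\rangle+\langle Mx,HMx\rangle-\langle x,Hx\rangle=0.$$

So the variation of $a$ is $M\xi$, and that of $w$ is $M^*(M\xi+HMx)=N^*z$. The variation $\tilde H$ of $\tilde D$ therefore has entries

$$\tilde h_j=\frac{\langle x_j,(N^*z)_j\rangle-\langle x_j,(N\xi)_j\rangle}{\|x_j\|^2}.$$

That is, $\tilde Hx=P(N^*z-N\xi)=Lz+u$. The last two formulas of (5.3) now give (5.5).

Thus $J$ is the map $(\xi,u)\mapsto(z,u)$ followed by the map $(z,u)\mapsto(\xi_+,u_+)$. Composing these in the other order gives $T$. ♯

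## 6 Stable equilibrium points

We can now prove the main theorem.

**Theorem 6.1** Let $M$ and the full block structure be arbitrary, and put $t=\sqrt{\eta/2k}$. At every stable equilibrium of (5.3),

$$\beta\le\nu(M)\le\bar\sigma(M_D)\le\frac{1+t}{1-t}\,\beta. \tag{6.1}$$

In particular, every stable equilibrium of the power algorithm with the change (5.2) satisfies

$$\beta\le\mu(M)\le\bar\sigma(M_D)\le(3+2\sqrt2)\,\beta .$$

At an equilibrium violating (6.1), the Jacobian has a real eigenvalue greater than $\bar\sigma(M_D)/\beta$.

**Proof:** Only the last inequality in (6.1) is in question. Pass to the normal form, let $\sigma=\bar\sigma(M)$, and suppose $\sigma>(1+t)/(1-t)$. Equivalently,

$$\sigma-1>t(\sigma+1).$$

Take unit vectors with $Mv=\sigma p$ and $M^*p=\sigma v$. For a unit vector $g\in\mathbb C^k$, set $z=Q(pg^*)$. Then $\|z\|=1$ and $N^*z=\sigma vg^*$. Since $Q$ carries $\mathcal HMx$ onto $\mathcal Hx$,

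$$\|Lz\|\le\sigma\|P_x(vg^*)\|+\|P_{Mx}(pg^*)\|.$$

By Lemma 4.3 and Minkowski's inequality, the right side has mean square at most $(\sigma+1)^2/2k$. Fix a $g$ for which $\|Lz\|^2$ is no larger than this. Evaluating (4.2) at $\lambda=\sigma$,

$$\langle z,S(\sigma)z\rangle=(\sigma-1)(\sigma-\sigma^2)+\eta\sigma\|Lz\|^2\le\sigma\left[t^2(\sigma+1)^2-(\sigma-1)^2\right]<0 .$$

Lemmas 4.1 and 5.3 give a real eigenvalue of $J$ greater than $\sigma$. ♯

A random start almost never converges to an unstable equilibrium. The argument follows [LeePPSJR].

**Corollary 6.2** Let $M$ be invertible. For almost every starting pair $(b,D)$, if the normalized iterates converge to an equilibrium, then it is stable and (6.1) holds.

**Proof:** We may assume that an equilibrium exists. For each $D$, the matrices $b$ at which (5.3) is undefined form a finite union of proper complex subspaces. The domain of the iteration is therefore open and connected.

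At an equilibrium, $\det T=\det A\ne0$, so $J$ is invertible. By analyticity the normalized map is a local diffeomorphism outside a null set. Hence preimages of null sets are null.

By the center-stable manifold theorem [Shu, Theorem III.7], each unstable equilibrium has a neighborhood in which the points whose orbits never leave lie on a submanifold of positive codimension. Countably many such neighborhoods cover all unstable equilibria. An orbit converging to one of them starts in an iterated preimage of one of these countably many submanifolds. ♯

In some cases stability leaves no gap at all.

**Theorem 6.3** A stable equilibrium is tight if $2k\ge f$, or if $\operatorname{rank}b<k$.

**Proof:** Keep the notation of Theorem 6.1 and suppose $\sigma>1$. It suffices to find a unit $g$ with $Lz=0$, since then $\langle z,S(\sigma)z\rangle=-\sigma(\sigma-1)^2<0$.

The map $g\mapsto Lz$ is real linear. Its range lies in $\mathcal Hx$, and is orthogonal to $x$ because $Nx=x$. So its rank is at most $f-1$, and it has a kernel if $2k\ge f$.

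If instead $xg=0$ for some unit $g$, then $Mxg=0$ too. Both $P_x(vg^*)$ and $P_{Mx}(pg^*)$ vanish, so $Lz=0$. ♯

**Remarks:**

6.a With two blocks and one vector, every stable equilibrium has $\beta=\mu$.

6.b For $k=1$, a small step size brings the factor in (6.1) down to $1+\sqrt{2\eta}+O(\eta)$. Section 8.2 shows that the order $\sqrt\eta$ is correct.

6.c For $k>1$, $\beta$ need not be a lower bound for $\mu$. It is a lower bound for $\nu$, the quantity that governs robustness against slowly varying perturbations [PooT].

6.d Treil [Tre] proved that $\nu/\mu$ is unbounded for $1\times1$ blocks as their number grows. So for $k=1$ and any fixed $\eta$, some matrices have no stable equilibrium. No iteration satisfying a bound like (6.1) with $\beta\le\mu$ can avoid this.

## 7 Local convergence

Theorem 6.1 would be of little use if the change had also destabilized the best equilibria. We now show that it has not. For a tight equilibrium in normal form, let $V$ and $U$ be the top right and left singular subspaces of $M$. Consider three conditions.

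- **(R)** If $H\in\mathcal H$ and the columns of $(MH-HM)x$ lie in $U$, then $H$ is a multiple of $I$.
- **(A)** The columns of $x$ span $V$.
- **(B)** $k=1$, and the only $\xi\in V$ with $P\xi=PN\xi$ are the complex multiples of $x$.

**Theorem 7.1** Every tight equilibrium is stable. It is attracting if (R) holds together with (A) or (B). In particular, it is attracting if $\beta$ is a simple singular value of $M_D$.

**Proof:** Here $N$ has norm one, so Lemma 4.2 gives stability.

Assume (R). We have $(N-I)Hx=Q(MH-HM)x$, and $\ker(I-A)$ is the image under $Q$ of the matrices with columns in $U$. Thus $(N-I)u\in\ker(I-A)$ forces $u\in\mathbb Rx$, and then $(N-I)u=0$. By Lemma 4.2 and (5.5), the only eigenvalue of $J$ on the unit circle is $1$. It is semisimple, with eigenspace

$$\{(\xi,u):\ u\in\mathbb Rx,\ \text{the columns of }\xi\text{ lie in }V,\ P\xi=PN\xi\}. \tag{7.1}$$

It remains to find a manifold of equilibria with this tangent space.

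Under (B), take the pairs $(cx,c'I)$ with $c\in\mathbb C\setminus\{0\}$ and $c'>0$.

Under (A), take the pairs $(b,c'I)$ near $(x,I)$ such that $b$ has columns in $V$ and $\|(Mb)_j\|^2=\|b_j\|^2$ for all $j$. They satisfy (5.4). The equations are linear in $bb^*$, and by (A) the map $b\mapsto bb^*$ is a submersion at $x$ into the hermitian operators on $V$. The solutions therefore form a manifold, whose tangent space is given by the linearized equations. This is (7.1).

Finally, if $V=\mathbb Cv$, then (A) is immediate. To check (R) we may take $k=1$ and $x=v$. The hypothesis of (R) says that $(N-I)Hv\in\mathbb Cv$. Since $N$ fixes $v$ and is a strict contraction of its complex orthogonal complement, $Hv\in\mathbb Cv$. Nondegeneracy makes $H$ a multiple of $I$. ♯

**Remark:** Test #1 of [PacFD] uses matrices with $\mu(M)=\bar\sigma(M_D)$ for some $D$. For these, an optimal vector $b$ in Lemma 3.1 satisfies (5.4). If it is nondegenerate, it is a stable equilibrium, however many singular values have coalesced.

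With enough vectors, all of these hypotheses hold generically. The third step below is an analogue of generic strict complementarity [AliHO].

**Theorem 7.2** Let $k>\sqrt f$. For almost every $M$, the iteration (5.3) has tight equilibria, each of them is attracting, and every other equilibrium is unstable.

**Proof:** All the sets below are semialgebraic, and dimensions are real. The scalings $D$ have $f-1$ effective parameters. Therefore:

$(*)$ If a set of matrices has codimension at least $f$, then for almost every $M$ no $M_D$ belongs to it.

*Step 1: the other equilibria.* A matrix with a singular value $\beta>0$ of multiplicity $r$ is specified by $\beta$, the singular subspaces $V$ and $U$, a unitary map $V\to U$, and a map $C:V^\perp\to U^\perp$. The number of parameters is

$$1+4r(n-r)+r^2+2(n-r)^2=2n^2-(r^2-1).$$

By $(*)$ we may assume that $r^2\le f$ for every positive singular value of every $M_D$. At an equilibrium, (5.4) gives $\operatorname{rank}b\le r<k$. By Theorem 6.3, a stable equilibrium is tight.

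*Step 2: existence.* For a nonempty set $\Sigma$ of blocks, let $M^\Sigma$ be the corresponding principal submatrix. We may assume that every block $M_{ij}$ is nonzero. Since $\bar\sigma(M_D)\ge\sqrt{d_i/d_j}\,\bar\sigma(M_{ij})$, each $\nu(M^\Sigma)$ is then positive and attained. We claim that for almost every $M$,

$$\nu(M^\Sigma)<\nu(M)\quad\text{for every proper }\Sigma. \tag{7.2}$$

Fix $M^\Sigma$. Theorem 3.2 gives $b\ne0$ with $\|(M^\Sigma b)_j\|=\nu(M^\Sigma)\|b_j\|$ for $j\in\Sigma$. Extend $b$ by zeros. For almost every choice of the other entries of $M$, the matrix $Mb$ has a nonzero block outside $\Sigma$. Then $\langle Mb,DMb\rangle>\nu(M^\Sigma)^2\langle b,Db\rangle$ for every $D$, including a minimizer for $M$. Fubini's theorem gives (7.2).

Now apply Theorem 3.2 to $M$. By Step 1 the resulting $x$ has fewer than $k$ columns, and we add zero columns to make $k$. If $x$ were degenerate, then $x$ and $M_Dx$ would be supported on the same proper $\Sigma$, and Lemma 3.1 would contradict (7.2). Hence $(D^{-1/2}x,D)$ is a tight equilibrium.

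*Step 3: condition (A).* Take any tight equilibrium in normal form. Replace $x$ by an $n\times\ell$ matrix of full column rank with the same $xx^*$, and put $y=Mx$. Then

$$x^*x=y^*y,\qquad \|x_j\|^2=\|y_j\|^2\quad\text{for all }j. \tag{7.3}$$

Taking traces gives one relation among these $\ell^2+f$ equations. We show that their differentials satisfy no other.

A relation is a hermitian $\Theta$ and an $H\in\mathcal H$ with $Hx=x\Theta$ and $Hy=y\Theta$. If $H=cI$, then $\Theta=cI$, which is the trace relation. Otherwise, write a spectral projection $E\neq I$ of $H$ as a polynomial in $H$, and let $E'$ be the same polynomial in $\Theta$. Then $MEx=MxE'=yE'=Ey$. Lemma 3.1, applied to $Ex\ne0$, contradicts (7.2).

The pairs in question, with $\|x\|=1$, thus lie in a manifold of dimension $4n\ell-\ell^2-f$. Right multiplication by unitary matrices acts freely, and removes another $\ell^2$ parameters.

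The scaled matrix $M_D$ is determined by this class of pairs, by $\beta$, and by a contraction from $(\operatorname{ran}x)^\perp$ to $(\operatorname{ran}y)^\perp$. If (A) fails, the contraction has norm exactly one. The number of parameters is then at most

$$(4n\ell-2\ell^2-f)+1+\left(2(n-\ell)^2-1\right)=2n^2-f,$$

and $(*)$ applies.

*Step 4: condition (R).* This is trivial for $f=1$, so let $f\ge2$. Given (A), failure of (R) means that $(MH-HM)V\subset U$ for some $H$ which is not a multiple of $I$. Fix such an $H$, and use the parameters of Step 1. There are two cases.

- Suppose $HV\not\subset V$. Choose $v\in V$ such that $Hv$ has a nonzero component in $V^\perp$. The inclusion prescribes the value of $C$ on that component, which is $2(n-r)$ conditions.
- Suppose $HV\subset V$. A spectral projection of $H$ splits $n=n_1+n_2$, and splits $V$ into parts of dimensions $r_1,r_2$. Both are positive, by nondegeneracy. Such subspaces $V$ have codimension $2r_1(n_2-r_2)+2r_2(n_1-r_1)\ge2(n-r)$.

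For fixed $H$, the codimension is therefore at least

$$r^2-1+2(n-r)=(r-1)^2+2n-2\ge2f-2.$$

The inclusion is unchanged by scaling $H$ or adding a multiple of $I$, so $H$ contributes $f-2$ parameters. Codimension at least $f$ remains, and $(*)$ applies.

Theorem 7.1 completes the proof. ♯

## 8 Examples

In all three examples, $k=1$ and the blocks are $1\times1$. The equilibrium is $(x,I)$ with $\beta=1$, where $x=(1,\dots,1)^T/\sqrt n$. The projection $P$ then takes the real part of a vector.

### 8.1 The original algorithm has no such bound

Let $n=3$ and $K>0$, and set

$$B=\frac K{\sqrt{12}}\,(1,-1,0)^T(1,1,-2),\qquad M=xx^*+iB .$$

Then $Bx=B^Tx=0$ and $B^2=0$. For $\Delta=\operatorname{diag}[1,-1,0]$, the matrix $\Delta M$ has rank at most two and trace $iK/\sqrt3$. Hence $\mu(M)\ge K/(2\sqrt3)$.

The pairs $b=w=e^{i\theta}x$ form a circle of equilibria of (5.1). At $\theta=0$ the linearization is

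$$\delta a=M\delta b,\quad \delta z=\operatorname{Re}\delta w+i\operatorname{Im}\delta a,\quad \delta w_+=M^*\delta z,\quad \delta b_+=\operatorname{Re}\delta a+i\operatorname{Im}\delta w_+ .$$

It preserves the splitting $\mathbb Cx\oplus x^\perp$. Since $b$ and $w$ are unit vectors, the first part contains only their two phases, and contributes the eigenvalues $1$ and $0$. On $x^\perp$, the variable $\operatorname{Im}\delta w$ has no effect, and

$$(\operatorname{Re}\delta b,\ \operatorname{Im}\delta b,\ \operatorname{Re}\delta w)\mapsto(-B\operatorname{Im}\delta b,\ -B^T\operatorname{Re}\delta w,\ B^TB\operatorname{Re}\delta b).$$

This map is nilpotent because $B^2=0$. So (5.1) has an attracting equilibrium with $\beta=1$, while $\mu\to\infty$ as $K\to\infty$.

### 8.2 The constant is of the right size

Let $n=3$, $v=(1,\omega,\omega^2)^T/\sqrt3$ with $\omega=e^{2\pi i/3}$, and

$$M=xx^*-\sigma vv^*-\sigma^{-1}\bar v\bar v^*,\qquad\sigma>1 .$$

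This matrix is hermitian, so $\mu(M)=\sigma$. On $\mathbb Cx$ we have $S(\lambda)=(\lambda-1)^2I$.

Write a vector of $x^\perp$ as $\zeta_1v+\bar\zeta_2\bar v$. In these coordinates $N=\operatorname{diag}[-\sigma,-\sigma^{-1}]$, and $P$ replaces both coordinates by their average. So $S(\lambda)$ consists of two copies of a $2\times2$ matrix. With $\tau=\sigma+\sigma^{-1}$, its determinant is

$$(\lambda-1)^2\left[\lambda^2-\left(\tau^2-2-\tfrac\eta2\tau(\tau+2)\right)\lambda+1\right].$$

All roots lie on the unit circle when $\tau\le4/(2-\eta)$. The equilibrium is then neutrally stable, which counts as stable in Definition 5.2.

At the end of this range $\sigma\ge1+\sqrt\eta$, and for $\eta=1$ we get $\sigma=2+\sqrt3$. The best constant in Theorem 6.1 for $k=\eta=1$ thus lies between $3.73$ and $5.83$.

### 8.3 Convergence to $\mu$ when the upper bound is not exact

Let $n=4$, $p=(1,i,-1,-i)^T/2$, $q=(1,-1,0,0)^T/\sqrt2$, and

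$$M=xx^*+(1+\epsilon)pq^* .$$

We show that for small $\epsilon>0$ the equilibrium is attracting and $1=\mu(M)<\nu(M)$. Direct inspection shows that the three real vectors

$$\operatorname{Re}(p-q),\qquad\operatorname{Im}(p-q),\qquad(|p_j|^2-|q_j|^2)_j \tag{8.1}$$

are linearly independent.

*The equilibrium is attracting.* At $\epsilon=0$ it is tight, with $V=\operatorname{span}(x,q)$ and $U=\operatorname{span}(x,p)$. Condition (R) holds because $p$ is not a multiple of a real vector. Condition (B) follows from (8.1). So the eigenvalue $1$ has multiplicity three, and the rest lie inside the unit circle. This persists for small $\epsilon$, since the pairs $(cx,c'I)$ remain equilibria.

*The value of $\mu$.* Let $b=\alpha x+\gamma q+\zeta$ be a unit vector, with $\zeta\perp x,q$. Suppose that $e_j=|(Mb)_j|^2-|b_j|^2\ge0$ for all $j$. Since

$$\sum_je_j=(2\epsilon+\epsilon^2)|\gamma|^2-\|\zeta\|^2,$$

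we have $\|\zeta\|=O(\sqrt\epsilon\,|\gamma|)$ and $e_j=O(\epsilon|\gamma|^2)$. Expanding $e_j$ gives

$$\operatorname{Re}\left(\bar\alpha\gamma(p_j-q_j)\right)+|\gamma|^2(|p_j|^2-|q_j|^2)=O(\sqrt\epsilon\,|\gamma|).$$

By (8.1), the vector on the left has norm at least $c|\gamma|$ for a fixed $c>0$. For small $\epsilon$ this forces $\gamma=0$, so $b\in\mathbb Cx$. Lemma 3.1 gives $\mu(M)=1$.

*The upper bound.* All entries of $M$ are nonzero, so $\nu(M)$ is attained at some $D$. Suppose it equals $1$. Then $D-M^*DM$ is positive semidefinite and its quadratic form vanishes at $x$, so $M^*Dx=Dx$. The eigenvalue $1$ of $M^*$ is simple, because $|p^*q|=1/2$. Hence $D$ is a multiple of $I$, contradicting $\bar\sigma(M)=1+\epsilon$.

### 8.4 Conclusions

For full blocks, the change (5.2) gives the property requested in [PacFD]: the equilibrium points are the same, and only those within an absolute factor of $\mu$ can be stable. With more than $\sqrt f$ vectors and a generic matrix, only the tight equilibria are stable, as in the classical power method.

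These results concern nondegenerate equilibrium points. They do not exclude limit cycles or bound the time needed to approach an equilibrium, and they do not cover repeated scalar blocks. No numerical comparison with (5.1) has been made.

## 9 References

- AliHO: F. Alizadeh, J.-P. Haeberly and M. Overton, "Complementarity and nondegeneracy in semidefinite programming," *Math. Programming*, vol. 77, 1997.
- BouVB: N. Boumal, V. Voroninski and A. Bandeira, "The non-convex Burer–Monteiro approach works on smooth semidefinite programs," *NIPS*, 2016.
- BurM: S. Burer and R. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Programming*, vol. 95, 2003.
- DanKL: R.W. Daniel, B. Kouvaritakis and H. Latchman, "Principal direction alignment: a geometric framework for the complete solution to the μ problem," *IEE Proceedings D*, vol. 133, 1986.
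- Doy: J.C. Doyle, "Analysis of feedback systems with structured uncertainties," *IEE Proceedings D*, vol. 129, 1982.
- FanT: M.K.H. Fan and A.L. Tits, "Characterization and efficient computation of the structured singular value," *IEEE Trans. Auto. Control*, vol. 31, 1986.
- GueLR: M.A. Guerrero, B. Lakshminarayanan and C.R. Rojas, "Data-driven estimation of structured singular values," arXiv:2503.13410.
- GugRK: N. Guglielmi, M.-U. Rehman and D. Kressner, "A novel iterative method to approximate structured singular values," arXiv:1605.04103.
- LeePPSJR: J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Programming*, vol. 176, 2019.
- MeiMMO: S. Mei, T. Misiakiewicz, A. Montanari and R. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," *COLT*, 2017.
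- MusBSH: T. Mushtaq, D. Bhattacharjee, P. Seiler and M.S. Hemati, "Structured singular value of a repeated complex full-block uncertainty," arXiv:2211.05929.
- PacFD: A. Packard, M.K.H. Fan and J. Doyle, "A power method for the structured singular value," *Proc. 27th IEEE Conf. on Decision and Control*, 1988.
- PooT: K. Poolla and A. Tikku, "Robust performance against time-varying structured perturbations," *IEEE Trans. Auto. Control*, vol. 40, 1995.
- Shu: M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.
- TokO: O. Toker and H. Özbay, "On the complexity of purely complex μ computation and related problems in multidimensional systems," *IEEE Trans. Auto. Control*, vol. 43, 1998.
- Tre: S. Treil, "The gap between complex structured singular value μ and its upper bound is infinite," preprint, math.brown.edu/~treil/papers/mu/mu1.pdf.
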